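# The price of exponential tails in estimation over convex sets: a dimension-free 4/3 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point of a closed convex set $\Theta\subset\mathbb R^p$ is observed in noise $\xi$ with possibly dependent coordinates. The only assumption is that $\log E e^{\langle u,\xi\rangle}\le\|u\|^2/2$ for $\|u\|\le g$, with $g$ known. Let $\varepsilon$ be the minimax root mean squared error over $\Theta$ under standard Gaussian noise. We construct an estimator whose Euclidean error is at most
$$C\bigl\{(\varepsilon+\sqrt x)(1+\sqrt x/g)+\varepsilon^{4/3}g^{-1/3}\bigr\}$$
with probability at least $1-e^{-x}$, for every $x\ge1$. For $g\ge1$, $\varepsilon\ge1$ and $x\ge2$, the bound is sharp up to constants in the worst case over convex sets. The exponent $4/3$ is due to convexity: on star-shaped sets the error can be of order $\varepsilon^2/g$. For Weibull tails of index $\alpha\le1$ and a fixed confidence level, the exponent is $4/(2+\alpha)$.

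We also treat linear inverse problems on symmetric compact convex sets, at a fixed level and for $1\le g\le\sqrt p$. The worst ratio to the Gaussian risk is $(p/g^2)^{1/8}$ for weighted Euclidean losses and $(p/g^2)^{1/4}$ for general seminorms, up to constants and an additive term logarithmic in $g$.

*AMS Subject Classification:* Primary 62C20. Secondary 60E15, 62H12.

## 1 Introduction

Let $\Theta$ be a nonempty closed convex subset of $\mathbb R^p$, and let an unknown $\theta\in\Theta$ be observed as $Y=\theta+\xi$. If the noise is a standard Gaussian vector $\gamma$, the minimax risk
$$\varepsilon^2=\varepsilon^2(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta(\theta+\gamma)-\theta\|^2 \tag{1.1}$$
is determined up to constants by the local metric entropy of $\Theta$; see Le Cam (1973), Birgé (1983) and Neykov (2022). The same rate holds for sub-Gaussian noise, even on star-shaped sets (Prasadan and Neykov, 2024).

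Sub-Gaussianity fails for such basic statistics as the empirical covariance. Spokoiny (2023) therefore requires the Gaussian bound on the moment generating function only in a ball of radius $g$. That paper obtains Gaussian quantiles for $\|Q\xi\|$ at level $e^{-x}$ when $g^2$ dominates both $x$ and the effective dimension. Such bounds control linear estimators. We ask what the weaker assumption costs the best estimator, under an arbitrary convex constraint and on both sides of this threshold.

The entropy method, run with Bernstein's inequality, gives an error of order $\varepsilon+\varepsilon^2/g$. We know of no better general bound in terms of $\varepsilon$ and $g$. Thresholding and model selection with independent non-Gaussian errors are studied by Averkamp and Houdré (2003) and Baraud (2010). For repeated heavy-tailed observations see Peng, Prasadan and Neykov (2026) and Aden-Ali et al. (2026). Khribch and Chérief-Abdellatif (2026a) show that convex-order comparison under exponential moments loses at least a factor of order $p^{1/4}$, an exponent familiar from Bourgain (1991). So a dimension-free answer cannot be read off from a comparison theorem.

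Our main result implies that, for $g\ge1$ and every closed convex set, some estimator satisfies
$$\bigl(E\|\hat\theta-\theta\|^2\bigr)^{1/2}\le C\bigl(\varepsilon+\varepsilon^{4/3}g^{-1/3}\bigr). \tag{1.2}$$
To see where $4/3$ comes from, take the simplex with vertices $re_j$ in dimension about $e^{gr}$, with $r\gg g$. Exponential noise can hide a vertex, so the error is of order $r$. The Gaussian risk of such a set is $\varepsilon^2\asymp r\sqrt{gr}$ (Donoho and Johnstone, 1994). Inequality (1.2) says that no convex set and no dependence in the noise can do worse.

The proof has three steps.

1. By duality, either a good estimator exists, or the difference set of $\Theta$ carries a long random vector with exponential moments. The estimator is of the optimal recovery type used by Donoho (1994) and Juditsky and Nemirovski (2020).
2. A suitably scaled sum of independent copies of that vector is hard to estimate in *Gaussian* noise. This is the main step. It runs Maurey's averaging argument (Pisier, 1981) in the opposite direction and uses a quenched form of the second moment method (Ingster and Suslina, 2003).
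3. An information version of Ruzsa's triangle inequality (cf. Ruzsa, 2009) transfers this from the difference set to $\Theta$.

We make no claim about the computational cost of the estimator.

Section 2 contains the main results and their proofs. Section 3 treats weighted losses and indirect observations. Section 4 gives applications to vector sums and covariance matrices. The Appendix collects the facts we need about Gaussian observations.

## 2 Estimation over a convex set under light exponential tails

For $g>0$, consider the following condition on the noise.

**(g)** *For all $u$ with $\|u\|\le g$, it holds $\log Ee^{\langle u,\xi\rangle}\le\|u\|^2/2$.*

It implies $E\xi=0$ and $\operatorname{Var}(\xi)\le I$. The law of $\xi$ is unknown and may depend on $\theta$. Let $R_g(x)$ be the infimum of all $r$ for which some estimator satisfies $P(\|\hat\theta-\theta\|>r)\le e^{-x}$ for every $\theta\in\Theta$ and every noise obeying (g).

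The letters $C,c$ denote positive absolute constants. A random vector $X$ is *symmetric* if $-X$ has the same law. We write $I(\cdot\,;\cdot)$ for mutual information. For a bounded random vector $Z$ and an independent $\gamma$, put
$$\mathcal I(Z)=I(Z;Z+\gamma),\qquad \operatorname{mmse}(Z)=E\bigl\|Z-E[Z\mid Z+\gamma]\bigr\|^2 .$$

### 2.1 Main results

Define
$$z_g(\varepsilon,x)=(\varepsilon+\sqrt x)\Bigl(1+\frac{\sqrt x}{g}\Bigr)+\frac{\varepsilon^{4/3}}{g^{1/3}} .$$

**Theorem 2.1.** *Let $\Theta$ be closed and convex, let $\varepsilon$ be given by (1.1), and let $g>0$. There is an estimator $\hat\theta\in\Theta$, depending only on $\Theta$ and $g$, such that for every $\theta\in\Theta$ and every noise obeying (g),*
$$P\bigl(\|\hat\theta-\theta\|>Cz_g(\varepsilon,x)\bigr)\le e^{-x},\qquad x\ge1 .$$

**Corollary 2.2.** *If $g\ge1$, this estimator satisfies (1.2).*

The error is of the Gaussian order $\varepsilon+\sqrt x$ as soon as $g^2\ge\varepsilon^2+x$. Thus the Gaussian minimax risk plays the role of the effective dimension in the phase transition. The next result shows that no term can be improved uniformly over convex sets, although a particular set may admit a smaller error.

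**Theorem 2.3.** *Let $g\ge1$.*

*(i) For all $\varepsilon_0\ge1$ and $x\ge2$, there is a closed convex set with $\varepsilon\le\varepsilon_0$ and $R_g(x)\ge c\,z_g(\varepsilon_0,x)$.*

*(ii) For every $r\ge1$, there are a simplex with $\varepsilon^2\le6g^{1/2}r^{3/2}$, a star-shaped set with $\varepsilon^2\le Cgr$, and a noise with i.i.d. coordinates obeying (g), with the following property. On either set, every estimator has $P(\|\hat\theta-\theta\|>r/2)\ge1/2$ at some $\theta$.*

By (ii), the order $\varepsilon^2/g$ does occur on star-shaped sets. Convexity therefore matters here, while it does not matter for sub-Gaussian noise.

The method also covers heavier tails. For $0<\alpha\le1$, consider the condition
$$\bigl(E|\langle u,\xi\rangle|^k\bigr)^{1/k}\le k^{1/\alpha},\qquad \|u\|=1,\quad k\in[2,\infty) . \tag{2.1}$$

**Theorem 2.4.** *For every closed convex $\Theta$ and every $x\ge2$, there is an estimator such that, under (2.1), with probability at least $1-e^{-x}$,*
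$$\|\hat\theta-\theta\|\le C_\alpha\bigl\{(1+\varepsilon)x^{1/\alpha}+\varepsilon^{4/(2+\alpha)}\bigr\}.$$
*Conversely, for every $r\ge1$ there are a convex set with $\varepsilon^{4/(2+\alpha)}\le C_\alpha r$ and a symmetric noise obeying (2.1) for which every estimator has $P(\|\hat\theta-\theta\|\ge r/2)\ge1/4$ at some $\theta$.*

Both upper bounds follow from one geometric inequality. Let $D$ be the closure of $(\Theta-\Theta)/2$.

**Theorem 2.5.** *Let $\Theta$ be closed and convex. Let $X$ be a symmetric random vector in $D$ with $\|X\|=r$ almost surely, and suppose that $\log Ee^{\langle u,X\rangle}\le h$ for $\|u\|\le g$. Then*
$$r\le\max\Bigl\{\frac g2,\ \frac{8h}{g},\ \frac{50\,\varepsilon\sqrt h}{g},\ \frac{37\,\varepsilon^{4/3}}{g^{1/3}}\Bigr\}.$$

### 2.2 Proof of Theorem 2.5

We first show that a Gaussian observation says little about a sum of independent copies of $X$.

**Lemma 2.6.** *Let $X$ be symmetric, $\|X\|\le\rho$, and $\log Ee^{\langle u,X\rangle}\le h$ for $\|u\|\le g$. Let $Z=a(X_1+\dots+X_m)$, where the $X_i$ are independent copies of $X$ and $2a^2\rho\le g$. Then*
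$$E\bigl\|E[Z\mid Z+\gamma]\bigr\|^2\le2m^2h .$$

*Proof.* Let $Z'$ and $X'$ be further independent copies of $Z$ and $X$. By Lemma A.2, it suffices to bound $E_Z\log E_{Z'}e^{2\langle Z,Z'\rangle}$ by $m^2h$. We use independence in $Z'$, then Jensen's inequality, then independence in $Z$:
$$
\begin{aligned}
E_Z\log E_{Z'}e^{2\langle Z,Z'\rangle}
&=m\,E_Z\log E_{X'}e^{2a\langle Z,X'\rangle}\\
&\le m\log E_{X'}E_Ze^{2a\langle Z,X'\rangle}
=m\log E_{X'}\bigl(E_Xe^{\langle 2a^2X',X\rangle}\bigr)^m .
\end{aligned}
$$
Since $\|2a^2X'\|\le g$, the right side is at most $m^2h$. ∎

The vector $2aZ$ in the first line may lie far outside the ball of radius $g$. Exchanging the two expectations replaces it by the much shorter vector $2a^2X'$, and this produces the sharp exponent.

The second lemma removes any need for symmetry of $\Theta$.

**Lemma 2.7.** *Every bounded random vector $Z$ in $D$ satisfies*
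$$\operatorname{mmse}(Z)\le\tfrac18E\|Z\|^2+29\,\varepsilon^2 .$$

*Proof.* Both sides are continuous under uniform convergence of uniformly bounded random vectors. We may therefore assume that $Z$ takes finitely many values in $(\Theta-\Theta)/2$. Write $2Z=S-T$, where $S,T\in\Theta$ are functions of $Z$. Let $K\subset\Theta$ be the convex hull of their values, and put $F(t)=\sup\mathcal I(tV)$ over all random vectors $V$ in $K$. This supremum is finite.

For $\tau\le1$, a translate of $\tau K$ lies in $\Theta$, so $\operatorname{mmse}(\tau V)\le\varepsilon^2$. By (A.2),
$$F(t)-F(s)\le\varepsilon^2\log(t/s),\qquad 0<s\le t\le1 . \tag{2.2}$$

Take random vectors $V,W$ in $K$ and standard Gaussian vectors $\gamma_1,\gamma_2$, independent of each other and of $Z$. Set
$$Y_1=\tfrac13(S+V+W)+\gamma_1,\qquad Y_2=\tfrac13(T+V)+\gamma_2 .$$
These observations are independent given $(Z,V,W)$, and $K$ is convex. Hence
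$$I(Z,V,W;Y_1,Y_2)\le F(1)+F(2/3).$$
With $\kappa=1/\sqrt{18}$, the chain rule also gives
$$I(Z,V,W;Y_1,Y_2)\ge I(Z,W;Y_1-Y_2)+I(V;Y_2\mid Z,W)=\mathcal I\bigl(\kappa(2Z+W)\bigr)+\mathcal I(V/3).$$

Consider the function
$$J(t)=I\bigl(W;\,t(2Z+W)+\gamma\bigr)=\mathcal I\bigl(t(2Z+W)\bigr)-\mathcal I(2tZ).$$
It is nondecreasing, because decreasing $t$ amounts to adding independent noise. The chain rule gives $\mathcal I(t(2Z+W))\ge\mathcal I(tW)$. Together with (A.1), this yields
$$J(\kappa)\ge J(1/12)\ge\mathcal I(W/12)-\tfrac1{72}E\|Z\|^2 .$$
Combining the last four displays,
$$\mathcal I(2\kappa Z)\le\tfrac1{72}E\|Z\|^2+\{F(1)-\mathcal I(W/12)\}+\{F(2/3)-\mathcal I(V/3)\}.$$
Optimize over the laws of $V$ and $W$. By (2.2), the two braces then contribute at most $\varepsilon^2\log24$. Finally, $\mathcal I(2\kappa Z)\ge\operatorname{mmse}(Z)/9$ by (A.1), and $9\log24<29$. ∎

We now prove the theorem. Put
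$$\mu=\min\bigl\{\sqrt{2r/g},\ gr/(8h)\bigr\}.$$
If $\mu<1$, then $r<\max\{g/2,8h/g\}$. Otherwise let $m=\lfloor\mu\rfloor$ and $a^2=g/(2r)$, and form $Z$ as in Lemma 2.6. Since $am\le1$, the vector $Z$ lies in $D$. Also $E\|Z\|^2=mgr/2$, and Lemma 2.6 gives
$$\operatorname{mmse}(Z)\ge\tfrac12mgr-2m^2h\ge\tfrac12E\|Z\|^2 .$$
Lemma 2.7 now implies $E\|Z\|^2\le78\varepsilon^2$. As $\mu\le2m$, we obtain $\mu gr\le312\varepsilon^2$. Thus either $\sqrt{2g}\,r^{3/2}\le312\varepsilon^2$ or $g^2r^2\le2496\,h\varepsilon^2$, and the assertion follows. ∎

### 2.3 Proof of Theorem 2.1 and Corollary 2.2

**Lemma 2.8.** *Let $\mathcal F$ be a family of even convex functions $f:\mathbb R^p\to[0,\infty)$. For all $r,x>0$, at least one of the following holds.*

*(a) Some estimator satisfies $P(\|\hat\theta-\theta\|>2r)\le e^{-x}$ for every $\theta\in\Theta$ and every noise with $\sup_{f\in\mathcal F}Ef(\xi)\le1$.*

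*(b) There is a symmetric random vector $X$ in $D$ with $\|X\|=r$ and $\sup_{f\in\mathcal F}Ef(X)\le e^x$.*

*Proof.* Let $D_r=\{z\in D:\|z\|=r\}$. If $D_r$ is empty, then $\Theta$ has diameter at most $2r$, and (a) holds.

Suppose that $D_r$ is nonempty and (b) fails. Every probability measure $\pi$ on $D_r$ then has $\int f\,d\pi>e^x$ for some $f\in\mathcal F$, since otherwise its symmetrization would satisfy (b). By weak compactness, finitely many functions $f_1,\dots,f_n$ suffice for all $\pi$. The compact convex set of vectors $(\int f_j\,d\pi)_{j\le n}$ therefore misses $(-\infty,e^x]^n$. Strict separation gives a convex combination $H$ of the $f_j$ with $H>e^x$ on $D_r$. An even convex function is nondecreasing along rays, so
$$H(z)>e^x\qquad\text{for all }z\in D\text{ with }\|z\|\ge r .$$

Let $\hat\theta$ be the point of least norm in the closed convex set
$$\{\theta'\in\Theta:\ H(Y-\theta')\le e^x\},$$
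or a fixed point of $\Theta$ if this set is empty. By Markov's inequality, $H(\xi)\le e^x$ with probability at least $1-e^{-x}$. On this event the set contains $\theta$, and
$$H\Bigl(\frac{\hat\theta-\theta}{2}\Bigr)\le\tfrac12H(Y-\theta)+\tfrac12H(Y-\hat\theta)\le e^x .$$
Hence $\|\hat\theta-\theta\|<2r$. ∎

Fix $x\ge1$ and put $g_0=\min\{g,\varepsilon+\sqrt x\}$. Apply Lemma 2.8 to the functions
$$f_u(z)=e^{-\|u\|^2/2}\cosh\langle u,z\rangle,\qquad\|u\|\le g_0 . \tag{2.3}$$
In case (b), Theorem 2.5 applies with radius $g_0$ and $h=x+g_0^2/2$. It gives
$$r\le C\{g_0+z_{g_0}(\varepsilon,x)\}\le C'z_g(\varepsilon,x).$$
The last step is clear if $g_0=g$, and otherwise $z_{g_0}(\varepsilon,x)\le3(\varepsilon+\sqrt x)$. So (a) holds for every larger $r$. This proves the required bound with an estimator $\hat\theta_x$ that depends on $x$.

To remove this dependence, let $B_j$, $j=1,2,\dots$, be the closed ball with centre $\hat\theta_j$ and radius $Cz_g(\varepsilon,j)$, so that $P(\theta\notin B_j)\le e^{-j}$. Take the least $k$ for which $\Theta\cap\bigcap_{j\ge k}B_j$ is nonempty, and let $\hat\theta$ be the point of least norm in this set. Such a $k$ exists almost surely.

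Given $x\ge1$, put $n=\lceil x\rceil+1\le3x$. With probability at least $1-\sum_{j\ge n}e^{-j}\ge1-e^{-x}$, the point $\theta$ lies in every $B_j$ with $j\ge n$. Then $k\le n$, and both $\theta$ and $\hat\theta$ lie in $B_n$. This proves Theorem 2.1.

For $g\ge1$, integrating the tail bound gives a root mean squared error of at most $C(1+\varepsilon+\varepsilon^{4/3}g^{-1/3})$. This is (1.2) when $\varepsilon\ge1/3$. When $\varepsilon<1/3$, Lemma A.3(i) and convexity show that $\Theta$ has diameter at most $6\varepsilon$, and (1.2) holds because $\hat\theta\in\Theta$. ∎

### 2.4 Proof of Theorem 2.3

We begin with (ii). Let $p=\lceil2e^{2gr}\rceil$, and let the coordinates of $\xi$ be independent with density $ge^{-2g|t|}$. For $\|u\|\le g$,
$$\log Ee^{\langle u,\xi\rangle}=-\sum_j\log\Bigl(1-\frac{u_j^2}{4g^2}\Bigr)\le\frac{\|u\|^2}{2g^2},$$
so (g) holds. The likelihood ratio between $\theta=re_j$ and $\theta=0$ is at most $e^{2gr}$. The events $\Omega_j=\{\|\hat\theta-re_j\|\le r/2\}$ are disjoint. Hence
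$$\sum_jP_{re_j}(\Omega_j)\le e^{2gr}\sum_jP_0(\Omega_j)\le p/2 .$$
This gives the lower bound on any set containing all the points $re_j$.

Note that $\log(2p)\le4gr$. For the simplex with vertices $re_j$, Lemma A.3(ii) gives $\varepsilon^2\le2r\sqrt{8gr}\le6g^{1/2}r^{3/2}$. On the union of the segments $[0,re_j]$, the Gaussian least squares error $\Delta$ has at most two nonzero coordinates and satisfies $\|\Delta\|^2\le2\langle\gamma,\Delta\rangle$. Therefore $\varepsilon^2\le8E\|\gamma\|_\infty^2\le Cgr$. This proves (ii).

For (i), we let the noise imitate the signal.

**Lemma 2.9.** *Let $\Theta$ be convex and symmetric about the origin. Let $X$ be a symmetric random vector in $\Theta$ with $\|X\|\ge r$.*

*(i) If $\xi$ has the law of $X$, every estimator has $P(\|\hat\theta-\theta\|\ge r/2)\ge1/4$ at some $\theta$.*

*(ii) Let $x\ge2$ and suppose that*
$$E\cosh\langle u,X\rangle-1\le e^x\bigl(e^{\|u\|^2/2}-1\bigr),\qquad\|u\|\le g . \tag{2.4}$$
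*Then $R_g(x)\ge r/5$.*

*The same holds if the loss and the size of $X$ are measured in any seminorm.*

*Proof.* Let $\theta$ and $\xi$ be independent copies of $X$. The variables $\|\theta-\xi\|$ and $\|\theta+\xi\|$ have the same law, and their sum is at least $2r$. Thus $\|\theta-\xi\|\ge r$ with probability at least $1/2$. On this event, $\hat\theta$ is at distance at least $r/2$ from $\theta$ or from $\xi$. Exchanging $\theta$ and $\xi$ does not change $Y$, and (i) follows.

For (ii), let $\theta$ and $\theta'$ be independent copies of $X/\sqrt5$. Put $\xi=b\theta'$, where $b$ is an independent Bernoulli variable with mean $5e^{-x}$. Since $\cosh(t/\sqrt5)-1\le(\cosh t-1)/5$, condition (2.4) implies (g). Applying the previous argument given $b=1$, we find that the error is at least $r/(2\sqrt5)$ with probability at least $\frac54e^{-x}$. ∎

Take $\Theta=\mathbb R^p$ with $p=\lfloor\varepsilon_0^2\rfloor$, so that $\varepsilon\le\varepsilon_0$. Each of the following three vectors satisfies (2.4).

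- $X=\sigma s$, where $s$ is uniform on $\{-1,1\}^p$ and $\sigma^2=(1+x/g^2)/2$. With $t=\|u\|^2/2\le g^2/2$, the left side of (2.4) is at most $e^{\sigma^2t}-1\le\sigma^2e^{x/4}(e^t-1)$, and $\sigma^2\le e^{3x/4}$.
- $X=\pm\sqrt x\,e_1$. Compare the power series, using $x^k/(2k-1)!!\le x^k/k!\le e^x$.
- $X=\pm(x/g)e_1$. Here $\cosh(xu_1/g)-1\le(u_1/g)^2(\cosh x-1)\le e^x\|u\|^2/2$.

Lemma 2.9 gives $R_g(x)\ge c(\varepsilon_0+\sqrt x)(1+\sqrt x/g)$.

It remains to consider the last term of $z_g$. Put $r=(\varepsilon_0^2/6)^{2/3}g^{-1/3}$. If $r<1$, this term is bounded by a constant and is dominated by the others. If $r\ge1$, the simplex from part (ii) has $\varepsilon\le\varepsilon_0$ and $R_g(x)\ge r/2$. One of the two sets therefore satisfies (i). ∎

**Remark.** The product term $\varepsilon\sqrt x/g$ is already visible in the norm of the noise. By the first example with $g=1$ and $x=7$, the vector equal to $2s$ with probability $e^{-7}$ and to zero otherwise obeys (g). Its norm equals $2\sqrt p$ with a probability that does not depend on $p$. Hence the linear majorant in Spokoiny (2023, Theorem 2.4) cannot hold for fixed $g$ and arbitrarily large $p$. Our proofs do not use the deviation bounds of that paper.

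### 2.5 Proof of Theorem 2.4

Apply Lemma 2.8 with $r\ge1$ to the functions $k^{-k/\alpha}|\langle u,z\rangle|^k$, where $\|u\|=1$ and $k\ge2$. It suffices to bound $r$ in case (b).

Fix a unit vector $u$, let $m_k$ be the $L_k$ norm of $\langle u,X\rangle$, and put $L=ex^{1/\alpha}$. Then $m_k\le ek^{1/\alpha}$ for $k\ge x$, and so $m_k\le L$ for $k\le x$. Since also $m_k\le r$, we have $m_k\le ekr^{1-\alpha}$ for $k\ge x$. Choose $g=e^{-3}r^{\alpha-1}\le1$. For integers $k>x$,
$$\frac{g^km_k^k}{k!}\le\frac{g^k(ek^{1/\alpha})^2(ekr^{1-\alpha})^{k-2}}{(k/e)^k}=g^2k^{2/\alpha-2}e^{6-k}.$$
Summing the series gives $Ee^{g\langle u,X\rangle}\le\cosh(gL)+C_\alpha g^2$. By convexity, the same bound holds on the whole ball of radius $g$. Thus Theorem 2.5 applies with $h=\min\{gL,g^2L^2\}+C_\alpha g^2$, and
$$r\le C_\alpha\max\bigl\{L,\ \varepsilon L,\ \varepsilon^{4/3}r^{(1-\alpha)/3}\bigr\}.$$
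Solving for $r$ proves the upper bound.

For the converse, let $\Theta$ be the $\ell_1$ ball of radius $r$ in dimension $p=\lceil e^{r^\alpha/\alpha}\rceil$, and let $\xi$ be uniform on its vertices. For unit $u$ and $k\ge2$,
$$E|\langle u,\xi\rangle|^k\le r^k/p\le k^{k/\alpha},$$
because $(r^\alpha/k)^k\le e^{r^\alpha}$. Lemma A.3(ii) gives $\varepsilon^2\le C_\alpha r^{1+\alpha/2}$, and Lemma 2.9(i) completes the proof. ∎

## 3 Weighted losses and indirect observations

Now let $Y=A\theta+\xi\in\mathbb R^p$, where $A$ is a known linear map and $\Theta\subset\mathbb R^d$ is compact, convex and symmetric about the origin. The error is measured by a seminorm $\ell$. Define $\varepsilon$ and $R_g(x)$ as before, for this observation and with $\ell$ in place of the Euclidean loss. Put $q=2$ if $\ell(\theta)=\|Q\theta\|$ for a linear map $Q$, and $q=1$ for a general seminorm.

### 3.1 The price relative to Gaussian noise

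The loss can now be rescaled freely, so we study the ratio of the two risks. The confidence level is fixed at $x=2$.

**Theorem 3.1.** *In this setting, for $1\le g\le\sqrt p$,*
$$R_g(2)\le C\varepsilon\,\bigl\{(p/g^2)^{1/4}+\log(2g)\bigr\}^{1/q}.$$
*For all such $p,g$ and both values of $q$, there is a problem with $A=I$ and $\varepsilon>0$ for which*
$$R_g(2)\ge c\,\varepsilon\,(p/g^2)^{1/(4q)} .$$

The two bounds match when $p\ge g^2\log^4(2g)$. We do not address the necessity of the logarithmic term.

### 3.2 Proof of the upper bound

If $\varepsilon=0$, then $\ell$ vanishes on $\Theta$ by Lemma A.3(i). We may therefore normalize $\varepsilon=1$. For every random vector $V$ in $\Theta$ and every $\theta\in\Theta$,
$$E\ell^2\bigl(V-E[V\mid AV+\gamma]\bigr)\le4,\qquad \ell(\theta)\le3\max\{1,\|A\theta\|\}. \tag{3.1}$$
The first bound follows by inserting a nearly minimax estimator and using the triangle and Jensen inequalities. The second follows from Lemma A.3(i), applied to a multiple of the pair $\pm\theta$.

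Call a random vector $X$ in $\Theta$ *admissible* if
$$E\cosh\langle u,AX\rangle\le e^{3+\|u\|^2/2},\qquad\|u\|\le g .$$
Admissibility is preserved by conditional expectations, by sign changes, and by replacing $X$ with zero on an event. Let $M(\rho)$ be the supremum of $E\ell^q(X)$ over admissible $X$ with $\|AX\|\le\rho$. It is finite because $\Theta$ is compact.

The proof of Lemma 2.8 applies unchanged with $D_r=\{\theta\in\Theta:\ell(\theta)=r\}$, with $f\circ A$ in alternative (b), and with $H(Y-A\theta')$ in the estimator. Use the functions (2.3) for $\|u\|\le g$ together with $\|z\|^2/p$. In case (b), the event $\|AX\|\le4\sqrt p$ has probability at least $1-e^2/16>1/e$. Conditioning on it gives an admissible vector with $\ell(X)=r$. Hence
$$R_g(2)\le2M(4\sqrt p)^{1/q}. \tag{3.2}$$

We bound $M$ by repeatedly replacing $X$ with a conditional mean $X'=E[X\mid W]$. The triangle inequality for $q=1$, or orthogonality for $q=2$, gives
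$$E\ell^q(X)\le E\ell^q(X-X')+E\ell^q(X'). \tag{3.3}$$
Moreover, for admissible $X$,
$$E\min\bigl\{\|AX'\|^2,\ g\|AX'\|\bigr\}\le2I(X;W)+8 . \tag{3.4}$$
Indeed, the Donsker–Varadhan inequality gives
$$\langle u,AX'\rangle-\|u\|^2/2\le \mathrm{KL}(P_{X\mid W}\,\|\,P_X)+4,\qquad\|u\|\le g.$$
Maximizing over $u$ and averaging proves (3.4). For the sub-Gaussian version of this step, see Xu and Raginsky (2017) and Khribch and Chérief-Abdellatif (2026b, Lemma 1).

**Lemma 3.2.** *For $B\ge1$, it holds $M(Bg)\le C_B\log(2g)$, where $C_B$ depends only on $B$.*

*Proof.* Let $X$ be admissible with $\|AX\|\le Bg$, and take $W=(2B)^{-1/2}AX+\gamma$. By (3.1), $E\ell^2(X-X')\le8B$. By (3.4) and (A.1),
$$E\|AX'\|^2\le\tfrac12E\|AX\|^2+8B .$$
After $\lceil\log_2(Bg^2)\rceil$ such replacements, this second moment is at most $17B$. The second bound in (3.1) controls the remaining vector, and (3.3) adds up the costs. ∎

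The next lemma handles larger radii.

**Lemma 3.3.** *Let $X$ be symmetric and admissible with $\|AX\|\le\rho$, where $\rho\ge g$. For every $\lambda\in(0,1]$, there is a random element $W$ such that*
$$I(X;W)\le C(\lambda g\rho+g^2),\qquad E\ell^q\bigl(X-E[X\mid W]\bigr)\le C\lambda^{-1}\sqrt{\rho/g}.$$

*Proof.* For $q=1$, take $W=\sqrt{\lambda g/\rho}\,AX+\gamma$ and use (3.1) and (A.1).

For $q=2$, this choice would cost a factor $\rho/g$. Instead we describe sums of copies of $X$ with little information, and then recover the summands.

Let $m\ge1$ be the least power of two with $m^2\ge2\lambda\rho/g$. Then $m^2\le1+8\lambda\rho/g$. Put $a=\sqrt\lambda/m$ and $V=a\sum_{i\le m}X_i\in\Theta$, where the $X_i$ are independent copies of $X$. With independent Gaussian vectors $\gamma,\gamma'$, define
$$V'=E[V\mid AV+\gamma],\qquad U=AV'+\gamma',\qquad V''=E[V'\mid U].$$
Two applications of (3.1) give $E\ell^2(V-V'')\le16$. Lemma 2.6, applied to $AX$ with $h=4g^2$, gives
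$$I(V;U)\le I(V';U)\le\tfrac12E\|AV'\|^2\le4m^2g^2 .$$

Let $(s_{ji})$ be an $m\times m$ Hadamard matrix and put $V_j=a\sum_is_{ji}X_i$. By symmetry, each $V_j$ has the law of $V$. Construct $U_j$ and $V_j''$ from $V_j$ as above, using independent Gaussian vectors for different $j$. The $X_i$ are independent, and the $U_j$ are conditionally independent given them. With $\mathbf U=(U_1,\dots,U_m)$, this implies
$$\sum_iI(X_i;\mathbf U)\le I(X_1,\dots,X_m;\mathbf U)\le\sum_jI(V_j;U_j)\le4m^3g^2 .$$

Put $\hat X_i=(am)^{-1}\sum_js_{ji}V_j''$. Since $\ell^2$ is a quadratic form, orthogonality of the matrix yields
$$\sum_iE\ell^2(X_i-\hat X_i)=\frac{m}{(am)^2}\sum_jE\ell^2(V_j-V_j'')\le\frac{16m^2}{\lambda}.$$
Finally, realize $X$ as $X_J$ for an independent uniform index $J$, and let $W=(J,\mathbf U)$. Then $I(X;W)\le4m^2g^2$, and the conditional mean has mean squared loss at most $16m/\lambda$. The bound on $m^2$ completes the proof. ∎

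We also need to control rare events. Let $X'$ be admissible with $\|AX'\|\le\rho$. Then, for any event $\Omega$,
$$E\bigl[\ell^q(X')\mathbf 1_\Omega\bigr]\le4\sqrt{P(\Omega)}\,M(\rho). \tag{3.5}$$
To see this, put $\eta=\sqrt{P(\Omega)}$, which we may assume positive. Let $\tilde X$ have the conditional law of $X'/2$ given $\Omega$ with probability $\eta$, and let it be zero otherwise. The Cauchy–Schwarz inequality and $\cosh^2(t/2)\le\cosh t$ give
$$E\cosh\langle u,A\tilde X\rangle\le1+\bigl(E\cosh\langle u,AX'\rangle\bigr)^{1/2}\le e^{3+\|u\|^2/2}.$$
So $\tilde X$ is admissible. Since $E\ell^q(\tilde X)=2^{-q}\eta^{-1}E[\ell^q(X')\mathbf 1_\Omega]$, inequality (3.5) follows.

Let $\rho_j=4^jBg$, and let $n\ge0$ be the least integer with $\rho_n\ge4\sqrt p$. For $1\le j\le n$, apply Lemma 3.3 with radius $\rho_j$ and $\lambda_j=B^{-1}2^{-(n-j)/2}$. By (3.4), the event $\Omega=\{\|AX'\|>\rho_{j-1}\}$ has probability at most $C(\lambda_j+g/\rho_j)$. Split $X'$ according to $\Omega$, use (3.3) and (3.5), and take the supremum over $X$. This gives
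$$M(\rho_j)\le C\lambda_j^{-1}\sqrt{\rho_j/g}+M(\rho_{j-1})+\eta_jM(\rho_j),$$
where
$$\eta_j=CB^{-1/2}\bigl(2^{-(n-j)/4}+2^{-j}\bigr).$$

The constant $C$ does not depend on $B$. Fix an absolute $B$ so large that $\sum_j\eta_j\le1/2$. Then $\prod_j(1-\eta_j)\ge1/2$, and iteration gives
$$M(\rho_n)\le2M(Bg)+CB\sqrt{\rho_n/g}\,\sum_{j=1}^n2^{-(n-j)/2}.$$
Since $\rho_n\le\max\{Bg,16\sqrt p\}$, Lemma 3.2 and (3.2) prove the upper bound. ∎

### 3.3 Proof of the lower bound

Put $r=\sqrt p$ and $N=\lceil e^{2gr}\rceil$. Draw $a_1,\dots,a_N$ independently and uniformly from $p^{-1/2}\{-1,1\}^p$. The tensors
$$T_k=N^{-1}\sum_ja_j^{\otimes2k}-Ea_1^{\otimes2k}$$
satisfy $E\|T_k\|_{\mathrm{Fr}}\le N^{-1/2}$. We can therefore fix a realization with
$$\sum_{k\ge1}\frac{(gr)^{2k}}{(2k)!}\|T_k\|_{\mathrm{Fr}}\le1 .$$
Let $X$ be uniform on the points $\pm ra_j$. Expanding the hyperbolic cosine gives, for $\|u\|\le g$,
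$$E\cosh\langle u,X\rangle\le e^{\|u\|^2/2}+\|u\|^2/g^2 .$$
Thus (2.4) holds with $x=2$.

Let $\Theta$ be the convex hull of these points. Lemma 2.9 gives $R_g(2)\ge r/5$ both for the Euclidean loss and for $\ell(\theta)=\max_j|\langle a_j,\theta\rangle|$. For the Euclidean loss, Lemma A.3(ii) gives $\varepsilon^2\le Cr\sqrt{gr}$. For the loss $\ell$, minimizing $\ell(Y-\theta)$ over $\Theta$ gives $\varepsilon^2\le4E\ell^2(\gamma)\le Cgr$. The two ratios are at least $c(r/g)^{1/4}$ and $c(r/g)^{1/2}$, as claimed. ∎

## 4 Vector sums and covariance matrices

### 4.1 The mean of independent vectors

Let $Y_i=\theta+\xi_i$, $i=1,\dots,n$, where $\theta$ lies in a closed convex set $\Theta$. Let $\delta_n=n^{-1/2}\varepsilon(\sqrt n\,\Theta)$ be the minimax root mean squared Euclidean error for standard Gaussian $\xi_i$.

**Theorem 4.1.** *Suppose that the $\xi_i$ are independent and each obeys (g) with $g=1$. Some function of the sample mean satisfies*
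$$\bigl(E\|\hat\theta-\theta\|^2\bigr)^{1/2}\le C\bigl(\delta_n+\delta_n^{4/3}\bigr).$$
*Conversely, for every $n$ and every $\delta\ge3$, there are a simplex with $\delta_n\le\delta$ and such a noise for which every estimator based on the whole sample has maximal root mean squared error at least $c\delta^{4/3}$.*

*Proof.* The vector $n^{-1/2}\sum_i\xi_i$ obeys (g) with $g=\sqrt n$. Apply Corollary 2.2 to $\sqrt n\,\Theta$.

For the converse, put $r=(\delta^2/6)^{2/3}\ge1$ and $p=\lceil2e^{2nr}\rceil$. Take the simplex with vertices $re_j$, and let all noise coordinates be independent with density $e^{-2|t|}$. The likelihood ratio of the whole sample between $re_j$ and $0$ is at most $e^{2nr}$. As in Section 2.4, the error exceeds $r/2$ with probability at least $1/2$ at some vertex. Lemma A.3(ii) gives $\delta_n^2\le6r^{3/2}=\delta^2$. ∎

### 4.2 Frobenius loss for a constrained covariance

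Let $X_1,\dots,X_n$ be i.i.d. centred vectors whose covariance $\Sigma$ lies in a closed convex set $\mathcal S$ of symmetric matrices. Assume that, for a known $\kappa\ge1$ and all symmetric $U$ with $\|U\|_{\mathrm{Fr}}\le1$,
$$\log E\exp\bigl\{\kappa^{-1}\bigl(X_1^\top UX_1-\operatorname{tr}(U\Sigma)\bigr)\bigr\}\le\tfrac12\|U\|_{\mathrm{Fr}}^2 . \tag{4.1}$$
Gaussian vectors with $\|\Sigma\|\le1$ satisfy this with $\kappa=4$. See Puchkin, Noskov and Spokoiny (2023) for related conditions and examples. Let $\delta_n$ be the minimax root mean squared Frobenius error over $\mathcal S$ from the observation $\Sigma+n^{-1/2}\Gamma$, where $\Gamma$ is standard Gaussian in the space of symmetric matrices.

**Corollary 4.2.** *Under (4.1), some function $\tilde\Sigma$ of the empirical covariance satisfies*
$$\bigl(E\|\tilde\Sigma-\Sigma\|_{\mathrm{Fr}}^2\bigr)^{1/2}\le C\kappa\bigl(\delta_n+\delta_n^{4/3}\bigr).$$

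*Proof.* Apply Theorem 4.1 to $\kappa^{-1}X_iX_i^\top$. A translate of $\kappa^{-1}\mathcal S$ lies in $\mathcal S$, so its Gaussian risk is at most $\delta_n$. ∎

No relation between the sample size and the dimension or effective rank is required.

## Appendix A. Observations in Gaussian noise

Let $Z$ be a bounded random vector and put $e(t)=E\|Z-E[Z\mid\sqrt tZ+\gamma]\|^2$. This function is nonincreasing, since a smaller $t$ corresponds to additional noise.

**Lemma A.1** (Guo, Shamai and Verdú, 2005). *For $t\ge0$, it holds $\mathcal I(\sqrt tZ)=\frac12\int_0^te(s)\,ds$.*

In particular,
$$\frac{t^2}2\operatorname{mmse}(Z)\le\mathcal I(tZ)\le\frac{t^2}2E\|Z\|^2,\qquad0\le t\le1 . \tag{A.1}$$
Since $\operatorname{mmse}(\tau Z)=\tau^2e(\tau^2)$, it also holds
$$\mathcal I(tZ)-\mathcal I(sZ)=\int_s^t\operatorname{mmse}(\tau Z)\,\frac{d\tau}{\tau}. \tag{A.2}$$

**Lemma A.2.** *If $Z'$ is an independent copy of $Z$, then*
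$$E\bigl\|E[Z\mid Z+\gamma]\bigr\|^2\le2E_Z\log E_{Z'}e^{2\langle Z,Z'\rangle}.$$

*Proof.* Let $\mathcal K$ be the relative entropy of the law of $\sqrt2Z+\gamma$ with respect to that of $\gamma$. By Lemma A.1,
$$\mathcal K=E\|Z\|^2-\mathcal I(\sqrt2Z)=\frac12\int_0^2\bigl\{E\|Z\|^2-e(t)\bigr\}\,dt .$$
The integrand is nonnegative and nondecreasing. At $t=1$ it equals the left side of the assertion, which is therefore at most $2\mathcal K$. On the other hand, Jensen's inequality in $\gamma$ gives
$$\mathcal K=E_{Z,\gamma}\log E_{Z'}e^{2\langle Z,Z'\rangle+\sqrt2\langle\gamma,Z'\rangle-\|Z'\|^2}\le E_Z\log E_{Z'}e^{2\langle Z,Z'\rangle}.\qquad∎$$

**Lemma A.3.** *(i) Let $\varepsilon$ be the minimax root mean squared error in a seminorm $\ell$ from the observation $A\theta+\gamma$. If $\theta_0,\theta_1\in\Theta$ and $\|A(\theta_1-\theta_0)\|\le2$, then $\ell(\theta_1-\theta_0)\le6\varepsilon$.*

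*(ii) If a closed convex set lies in the convex hull of $\pm ra_1,\dots,\pm ra_N$, where $\|a_j\|=1$, then its risk (1.1) satisfies $\varepsilon^2\le2r\sqrt{2\log(2N)}$.*

*Proof.* (i) Every test between the two points has average error probability at least $\Phi(-1)>1/9$, where $\Phi$ is the standard normal distribution function. Hence $\varepsilon^2\ge\ell^2(\theta_1-\theta_0)/36$.

(ii) The projection $\hat\theta$ of $\theta+\gamma$ on the set satisfies
$$\|\hat\theta-\theta\|^2\le\langle\gamma,\hat\theta-\theta\rangle\le2r\max_j|\langle\gamma,a_j\rangle| .$$
Take expectations. ∎
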